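# GENERATION OF CONVEX FUNCTIONS BY ADDITION AND INFIMAL CONVOLUTION IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask which closed proper convex functions on $R^n$ can be reached from a given family by addition, infimal convolution and epi-limits. The answer changes between $n=2$ and $n=3$. Every proper polyhedral convex function on $R^2$ is a finite expression in affine functions restricted to half-planes. Such expressions are therefore dense, although those of any bounded depth are nowhere dense. For $n\ge 3$, a generic closed proper convex function can be reached from a family only if it is already a limit of members of the family, up to translation, rescaling and addition of affine functions.

*Key words and phrases.* Epi-convergence, infimal convolution, series-parallel connection, indecomposability, polyhedral functions, Baire category.

**1. Introduction.** McLinden and Bergstrom [8] gave conditions under which epi-convergence survives the basic operations of convex analysis, notably addition and infimal convolution. Their calculus lets one approximate a complicated function by approximating the pieces from which it is assembled. It leaves aside the question of what can be assembled. If auxiliary variables are allowed, the question is empty: a polyhedral function is the image under a projection of a linear function on a polyhedron. So we hold the dimension fixed. Starting from simple functions on $R^n$, and using sums, infimal convolutions and limits as often as we please, do we reach all closed proper convex functions? In network terms the two operations are the series and parallel connection of $n$-ports (compare [1]).

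For a single operation the picture is classical. Shephard [15] showed that an indecomposable polytope is a limit of Minkowski sums from a closed, homothety-invariant class only if it belongs to the class. Berg [5] extended this to convex bodies. Johansen [7] and Bronshtein [6] showed that additively indecomposable convex functions of two or more variables are dense. These results do not settle the problem for two operations, since a function which splits in neither way may still be a limit of ever longer alternating expressions. Recent work on other pairs of operations concerns the depth needed to approximate a simplex by sums and convex hulls [3], and continued fractions in Minkowski addition and polarity [9]. We know of no earlier treatment of the present question.

We show that in the plane alternation overcomes indecomposability completely: affine functions on half-planes generate everything. In dimension three and higher, a closed family invariant under translation, rescaling and addition of affine functions never acquires a new interior point. In particular, it generates everything only if it is everything.

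Definitions and known results are collected in §2. In §3 we reduce both operations to linear algebra on finite configurations of points and hyperplanes. The planar theorem is proved in §4. In §5 we prove an approximation theorem of Shephard's type for the two operations together, and in §6 we use it to treat $n\ge3$. Finally, §7 admits linear transformations as further operations, exhibits an unreachable function with nine affine pieces, and shows that unbounded depth is needed in the plane.

**2. Definitions and background results.** Let $\Gamma_n$ be the set of closed proper convex functions on $R^n$, and let $\delta_C$ denote the indicator of $C$. We write $f_\alpha\to f$ if the epigraphs converge in the Painlevé–Kuratowski sense. Equivalently, for each $x$, one has $\liminf f_\alpha(x_\alpha)\ge f(x)$ for every sequence $x_\alpha\to x$, and $\limsup f_\alpha(x_\alpha)\le f(x)$ for some such sequence. Topological terms for families of functions refer to this convergence.

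We use the following facts from [13, Theorems 7.6, 7.17, 7.58]. The lower semicontinuous convex functions with values in $[-\infty,\infty]$ form a compact metrizable space. The improper ones have epigraphs $C\times R$ and form a closed subset, so $\Gamma_n$ is a locally compact metrizable space, hence a Baire space. Convergence to $f\in\Gamma_n$ is uniform on compact subsets of $\operatorname{int}\operatorname{dom}f$. If $f$ is finite, pointwise convergence to $f$ implies convergence.

**THEOREM 1.** *The conjugacy map $f\mapsto f^*$ is a homeomorphism of $\Gamma_n$.*

This is due to Wijsman [19]. We shall also need two facts about graphs.

**THEOREM 2.** (i) *The graph of a $d$-polytope remains connected after the removal of fewer than $d$ vertices, or of fewer than $d$ edges.*

(ii) *A finite graph has two edge-disjoint spanning trees if, for every partition of its vertices into $r$ classes, at least $2(r-1)$ edges join different classes.*

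Part (i) is Balinski's theorem [4], and part (ii) is due to Tutte [17] and Nash-Williams [10].

We let $f\,\square\,g$ denote the closure of the infimal convolution, so that
$$\operatorname{epi}(f\,\square\,g)=\operatorname{cl}(\operatorname{epi}f+\operatorname{epi}g),\qquad (f\,\square\,g)^*=f^*+g^*$$
[12, Theorem 16.4]. The closure is superfluous for polyhedral functions. Each of the operations $+$ and $\square$ is applied only when its result is proper.

Call $f$ *regular* if it is finite, differentiable and strongly convex. Its conjugate is then finite and strictly convex [12, Theorem 26.3]. Regular functions are dense, since $(f\,\square\,\alpha q)+q/\alpha\to f$ for $q=|\cdot|^2/2$.

A *homothet* of $f$ is a function
$$x\mapsto \lambda f((x-a)/\mu)+b\cdot x+c,\qquad \lambda,\mu>0. \tag{2.1}$$
For $\mathcal G\subset\Gamma_n$, let $\mathcal G^h$ be the closure of the set of homothets of members of $\mathcal G$.

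Let $\Omega$ be a nonempty subset of $\{+,\square\}$. A family is *$\Omega$-stable* if it is closed under the operations in $\Omega$. We write $[\mathcal G]_\Omega$ for the smallest closed $\Omega$-stable family containing $\mathcal G^h$, and omit the subscript when $\Omega=\{+,\square\}$. The operations are not continuous everywhere [8, Example 2], so this definition deliberately allows operations and limits to be interleaved without restriction.

The family $[\mathcal G]_\Omega$ is invariant under homotheties. Indeed, a homothet of $f+g$ is a sum of homothets of $f$ and $g$, and likewise for $\square$. Hence the functions all of whose homothets lie in $[\mathcal G]_\Omega$ form a closed stable family containing $\mathcal G^h$.

We call $f$ *$\Omega$-irreducible* if, for every family $\mathcal G$,
$$f\in[\mathcal G]_\Omega\quad\Longrightarrow\quad f\in\mathcal G^h .$$

**3. Configurations.** An *array* $Z$ consists of points $(x_i,h_i)$, $i\in I$, and $(p_j,k_j)$, $j\in J$, of $R^n\times R$, where $I$ and $J$ are finite and nonempty. We identify $(p_j,k_j)$ with the affine function $\ell_j(x)=p_j\cdot x-k_j$. The *slacks* of $Z$ are
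$$s_{ij}=h_i-\ell_j(x_i)=h_i+k_j-x_i\cdot p_j .$$
If they are all nonnegative, $Z$ is a *configuration*. Its *incidence set* is $\operatorname{inc}Z=\{(i,j)\mid s_{ij}=0\}$.

A function $f\in\Gamma_n$ *fits* $Z$ if $(x_i,h_i)\in\operatorname{epi}f$ and $(p_j,k_j)\in\operatorname{epi}f^*$ for all $i,j$. The second condition says that $f\ge\ell_j$. An array fitted by some function is a configuration, and every configuration is fitted by $L_Z=\max_j\ell_j$.

Exchanging the two lists gives the dual array $Z^*$, and $f$ fits $Z$ exactly when $f^*$ fits $Z^*$. The homothety (2.1) acts on the points and the affine functions of an array. It preserves fitting and multiplies every slack by $\lambda$. Convergence of arrays is coordinatewise, with $I$ and $J$ fixed.

**LEMMA 1.** (a) *If $f_\alpha\to f$ and $f$ fits $Z$, then $f_\alpha$ fits $Z_\alpha$ for some sequence $Z_\alpha\to Z$.*

(b) *If $f_\alpha$ fits $Z_\alpha$ and $Z_\alpha\to Z$, then a subsequence of $(f_\alpha)$ converges to a member of $\Gamma_n$ fitting $Z$.*

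**PROOF.** Part (a) follows from the definition of convergence and Theorem 1. In (b), a subsequence converges to a lower semicontinuous convex $f$. Passing to the limit gives $f(x_i)\le h_i$ and $f\ge\ell_j$, so $f$ is proper and fits $Z$. ∎

We call $Z$ the *$+$-sum* of $Z'$ and $Z''$ if all three have the same $x_i$ and
$$(h,p,k)=(h',p',k')+(h'',p'',k'').$$
It is their *$\square$-sum* if all three have the same $p_j$ and the data $(x,h,k)$ add. In either case the slacks add.

**LEMMA 2.** *Let $\circ$ be either operation.*

(a) *If $f'$ fits $Z'$, $f''$ fits $Z''$, and $Z$ is the $\circ$-sum of $Z'$ and $Z''$, then $f'\circ f''$ is proper and fits $Z$.*

(b) *If $f'\circ f''$ fits $Z$, then $Z$ is a limit of $\circ$-sums of configurations fitted by $f'$ and $f''$ respectively.*

**PROOF.** By duality it suffices to treat addition, for which (a) is immediate. For (b), put $h_i'=f'(x_i)$ and $h_i''=h_i-h_i'$. Then approximate each $(p_j,k_j)$ using
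$$\operatorname{epi}(f'+f'')^*=\operatorname{cl}(\operatorname{epi}f'^*+\operatorname{epi}f''^*).\qquad ∎$$

A configuration is *spanning* if both $\{x_i\}$ and $\{p_j\}$ affinely span $R^n$. Fix a spanning $Z$. With $x=(x_i)$ held fixed, the slacks are linear in $u=(h,p,k)$. They all vanish exactly on the $(n+1)$-dimensional space
$$N_x=\{u\mid p_j=b,\ k_j=-c,\ h_i=b\cdot x_i+c\ \text{ for some } b,c\}.$$
Let $M_+(Z)$ be the space of all $u$ whose slacks vanish on $\operatorname{inc}Z$. It contains $N_x$ and also the vector $u$ belonging to $Z$, which is not in $N_x$. Thus $\dim M_+(Z)\ge n+2$.

We call $Z$ *$+$-rigid* if equality holds. We put $M_\square(Z)=M_+(Z^*)$ and call $Z$ *$\square$-rigid* if $Z^*$ is $+$-rigid. It is *$\Omega$-rigid* if it is rigid for each operation in $\Omega$. The spaces $M_+$ and $M_\square$ are the liftings and parallel redrawings of rigidity theory; see Whiteley [18].

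**LEMMA 3.** *A spanning configuration which is not $\circ$-rigid is the $\circ$-sum of two configurations with strictly larger incidence sets.*

**PROOF.** We may take $\circ$ to be addition. Choose $u'\in M_+(Z)$ outside $N_x+Ru$. Its slacks $s'_{ij}$ vanish on $\operatorname{inc}Z$ and are not proportional to the $s_{ij}$. Let $\sigma<\tau$ be the least and the greatest of the ratios $s'_{ij}/s_{ij}$ off $\operatorname{inc}Z$. The required decomposition is
$$u=\frac{u'-\sigma u}{\tau-\sigma}+\frac{\tau u-u'}{\tau-\sigma}.\qquad ∎$$

**4. Functions of two variables.** An *elementary* function on $R^2$ is one of the form $\ell+\delta_C$, with $\ell$ affine and $C$ a closed half-plane. Let $\mathcal E$ be the set of functions obtained from elementary ones by finitely many additions and infimal convolutions. No limits are taken in forming $\mathcal E$.

**THEOREM 3.** *Every proper polyhedral convex function on $R^2$ belongs to $\mathcal E$.*

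Each member of $\Gamma_2$ is the limit of an increasing sequence of polyhedral functions, so we have the following consequence.

**COROLLARY 3A.** *The set $\mathcal E$ is dense in $\Gamma_2$. In particular, $[\mathcal G]=\Gamma_2$ when $\mathcal G$ consists of the indicators of half-planes.*

Two lemmas are needed for the theorem. Throughout, $\omega=(0,\dots,0,1)$ is the vertical unit vector.

**LEMMA 4.** *The set $\mathcal E$ contains $\ell+\delta_P$ for every affine $\ell$ and every nonempty polyhedron $P\subset R^2$. Every configuration over $R^2$ which is not spanning is fitted by a member of $\mathcal E$.*

**PROOF.** If $C$ and $C'$ are opposite half-planes, then $\ell=(\ell+\delta_C)\,\square\,(\ell+\delta_{C'})$. Adding indicators of half-planes gives $\ell+\delta_P$. For $a\ne0$, the hinge $\max\{0,a\cdot x-c\}$ is the infimal convolution of $\delta_{\{a\cdot x\le c\}}$ and $a\cdot x+\delta_{\{a\cdot x\ge0\}}$.

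If the $p_j$ are collinear, $L_Z$ is a sum of hinges and an affine function, so it lies in $\mathcal E$. If the $x_i$ are collinear, $L_{Z^*}$ is such a sum. Its conjugate fits $Z$ and is an infimal convolution of affine functions restricted to segments and points. ∎

Call $Z$ *reduced* if the $\ell_j$ are distinct and no point $y_i=(x_i,h_i)$ lies in $\operatorname{conv}\{y_l\mid l\ne i\}+R_+\omega$.

**LEMMA 5.** *No reduced spanning configuration over $R^2$ is both $+$-rigid and $\square$-rigid.*

**PROOF.** The $y_i$ are the vertices of the polyhedron $\operatorname{conv}\{y_i\}+R_+\omega$. Let $r_j$ be the number of them on the graph of $\ell_j$. If $r_j\ge3$, this graph meets the polyhedron in a convex $r_j$-gon. Different $j$ give different faces, whose projections have disjoint interiors in the polygon $\operatorname{conv}\{x_i\}$.

Let that polygon have $\beta\ge3$ corners. The angles of the projected faces total at most $(\beta-2)\pi$ at the corners, and at most $2\pi$ at each other $x_i$. Therefore
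$$\sum_j(r_j-2)\le(\beta-2)+2(|I|-\beta)\le2|I|-5,$$
that is, $|\operatorname{inc}Z|\le2|I|+2|J|-5$. Counting unknowns and equations gives
$$\dim M_+(Z)+\dim M_\square(Z)\ge(|I|+3|J|)+(3|I|+|J|)-2|\operatorname{inc}Z|\ge10.$$
If $Z$ were rigid for both operations, the left side would be $8$. ∎

Counts of this kind appear in Smilansky's work on the Minkowski decomposability of $3$-polytopes [16]. Here the count is applied to both operations at once, and the boundary of the polygon supplies the strict surplus.

**PROOF OF THEOREM 3.** We first show that every configuration $Z$ over $R^2$ is fitted by a member of $\mathcal E$. We use induction on $|I|+|J|$ and, for a fixed value of this sum, on the number of positive slacks.

By Lemma 4 we may assume that $Z$ is spanning. If $Z$ is not reduced, delete a repeated affine function or a redundant point; any function fitting the remainder fits $Z$. If $Z$ is reduced, Lemmas 5 and 3 express it as a $\circ$-sum of two configurations with fewer positive slacks. These are fitted by some $f',f''\in\mathcal E$, and $f'\circ f''$ fits $Z$ by Lemma 2(a).

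Now let $f$ be proper and polyhedral. Write
$$\operatorname{epi}f=\operatorname{conv}\{y_i\}+R_+\omega+\sum_l R_+q_l$$
with finitely many points $y_i$ and nonvertical vectors $q_l$. Let $g$ have epigraph $\operatorname{conv}\{y_i\}+R_+\omega$. Then $g=\max_j\ell_j+\delta_P$, where $P=\operatorname{dom}g$ and the $\ell_j$ are finitely many affine functions. We may choose them so that $\max_j \ell_j=g$ on $P$.

Let $\varphi\in\mathcal E$ fit the configuration formed by the $y_i$ and the $\ell_j$. Then $\max_j\ell_j\le\varphi\le g$, so $g=\varphi+\delta_P\in\mathcal E$. Each set $R_+q_l+R_+\omega$ is the epigraph of a linear function restricted to a ray, and $f$ is the infimal convolution of $g$ with these functions. Hence $f\in\mathcal E$. ∎

**5. Approximation of rigid configurations.** We return to arbitrary $n$. The next result shows that rigidity obstructs limits of expressions, however long they are.

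**THEOREM 4.** *Let $Z^0$ be an $\Omega$-rigid configuration, and let $\mathcal G\subset\Gamma_n$. If some member of $[\mathcal G]_\Omega$ fits $Z^0$, then some member of $\mathcal G^h$ fits $Z^0$.*

For one operation this is a functional form of Shephard's theorem [15]. For two operations, the sets of configurations involved are convex only in each group of variables separately. We therefore separate by a biconcave function, a device familiar from Aumann and Hart [2].

**LEMMA 6.** *Let $Z^0$ be $\Omega$-rigid, and let $\mathcal N$ be a neighborhood of $Z^0$ in the set of configurations. There is an open set $\mathcal U\subset\Gamma_n$ such that*

(i) *every function fitting $Z^0$ belongs to $\mathcal U$;*

(ii) *every member of $\mathcal U$ has a homothet fitting a configuration in $\mathcal N$;*

(iii) *$\Gamma_n\setminus\mathcal U$ is $\Omega$-stable.*

**PROOF.** *Step 1: coordinates.* For an array $Z$, let $\bar x$ and $\bar p$ be the means of the $x_i$ and of the $p_j$. Put
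$$\xi=(x_i-\bar x)_{i\in I},\qquad \eta=(p_j-\bar p)_{j\in J},\qquad \Theta(Z)=(\xi\otimes\eta,\ (s_{ij})).$$
We regard $\Theta(Z)$ as a vector in a Euclidean space. For any vector $\zeta$ of that space, write $s_{ij}(\zeta)$ for its slack coordinates and $m(\zeta)$ for their sum.

The map $\Theta$ is linear in $(h,p,k)$ for fixed $x$, and linear in $(x,h,k)$ for fixed $p$. The homothety (2.1) multiplies $\xi$ by $\mu$, $\eta$ by $\lambda/\mu$, and $\Theta$ by $\lambda$. When $m(\Theta)>0$, put $\theta=\Theta/m(\Theta)$; this is invariant under homotheties. A superscript $0$ refers to $Z^0$. Since $Z^0$ is spanning, $\xi^0$ and $\eta^0$ are nonzero and $m(\Theta^0)>0$.

Let $\Lambda_+(Z)$ be the linear space of values of $\Theta$ on arrays with the same $x_i$ as $Z$. Define $\Lambda_\square(Z)$ likewise with the $p_j$. Both spaces are unchanged when $Z$ is replaced by a homothet.

*Step 2: uniform rigidity.* After shrinking $\mathcal N$, there is $\kappa>0$ such that, for $Z\in\mathcal N$ and $\circ\in\Omega$,
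$$|\zeta|^2\le\kappa\sum_{(i,j)\in\operatorname{inc}Z^0}s_{ij}(\zeta)^2\qquad\text{whenever }\zeta\in\Lambda_\circ(Z),\ m(\zeta)=0. \tag{5.1}$$
By symmetry it suffices to prove this for addition. Fix an index $1\in I$. The space $Y=\{u\mid\bar p=0,\ h_1=0\}$ is a complement of $N_x$ for every $x$, and $\Theta$ vanishes on $N_x$. So each $\zeta\in\Lambda_+(Z)$ equals $\Theta(x,u)$ for some $u\in Y$.

Consider the linear map sending $u\in Y$ to the sum of all its slacks together with its slacks on $\operatorname{inc}Z^0$. For $x=x^0$ this map is injective, because $M_+(Z^0)=N_{x^0}+Ru^0$ and $m(\Theta^0)>0$. It depends continuously on $x$, so it is uniformly bounded below for $x$ near $x^0$. Since $|\Theta(x,u)|\le C|u|$ for such $x$, (5.1) follows.

*Step 3: recovery of $Z$ from $\theta$.* There is $\varepsilon>0$ such that every configuration with $m(\Theta)>0$ and $|\theta-\theta^0|<\varepsilon$ has the following two properties:

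(a) $\langle\xi,\xi^0\rangle\langle\eta,\eta^0\rangle>0$;

(b) if $\langle\xi,\xi^0\rangle>0$, then $Z$ has a homothet in $\mathcal N$.

Property (a) holds for small $\varepsilon$, because the product equals $\langle\xi\otimes\eta,\xi^0\otimes\eta^0\rangle$. For (b), take a sequence of configurations with $\theta\to\theta^0$ and $\langle\xi,\xi^0\rangle>0$. By homotheties arrange that
$$m(\Theta)=m(\Theta^0),\quad\langle\xi,\xi^0\rangle=|\xi^0|^2,\quad\bar x=\bar x^0,\quad\bar p=\bar p^0,\quad h_1=h_1^0.$$
Then $\Theta\to\Theta^0$. Contracting $\xi\otimes\eta$ with $\xi^0$ gives $\eta\to\eta^0$, and it follows that $\xi\to\xi^0$. Convergence of the slacks now gives $k_j\to k_j^0$ and $h_i\to h_i^0$. Thus the normalized configurations converge to $Z^0$, which proves (b).

*Step 4: the barrier.* Define the quadratic function
$$\Psi(\zeta)=|\zeta-\theta^0|^2+\kappa\sum_{(i,j)\in\operatorname{inc}Z^0}s_{ij}(\zeta)\,(2-s_{ij}(\zeta)).$$
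Then $\Psi(\theta^0)=0$. For a configuration the slack coordinates of $\theta$ lie in $[0,1]$, so $\Psi(\theta)\ge|\theta-\theta^0|^2$.

Let $\mathcal O$ be the set of configurations with
$$m(\Theta)>0,\qquad\langle\xi,\xi^0\rangle>0,\qquad\Psi(\theta)<\varepsilon^2 .$$
It is open in the set of configurations and contains $Z^0$. By Step 3, each member of $\mathcal O$ has $\langle\eta,\eta^0\rangle>0$ and has a homothet in $\mathcal N$. In particular, (5.1) holds for every $Z\in\mathcal O$.

We claim that if $Z\in\mathcal O$ is the $\circ$-sum of configurations $Z'$ and $Z''$, with $\circ\in\Omega$, then $Z'$ or $Z''$ lies in $\mathcal O$. We have $\Theta=\Theta'+\Theta''$, with both terms in $\Lambda_\circ(Z)$.

If $m(\Theta')=0$, all slacks of $Z'$ vanish, so (5.1) gives $\Theta'=0$ and $\theta''=\theta$. The case $m(\Theta'')=0$ is the same. Otherwise $\theta$ is a convex combination of $\theta'$ and $\theta''$. Applying (5.1) to $\zeta=\theta'-\theta''$ shows that $\Psi$ is concave on the segment joining them.

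In every case one summand, say $Z'$, has $m(\Theta')>0$ and $\Psi(\theta')\le\Psi(\theta)<\varepsilon^2$. It shares either $\xi$ or $\eta$ with $Z$, so (a) gives $\langle\xi',\xi^0\rangle>0$. Hence $Z'\in\mathcal O$, as claimed.

Let $\mathcal U$ be the set of functions which fit some member of $\mathcal O$. It is open by Lemma 1(a), and it satisfies (i) and (ii). Suppose $f'\circ f''\in\mathcal U$ with $\circ\in\Omega$. By Lemma 2(b) and the openness of $\mathcal O$, some member of $\mathcal O$ is a $\circ$-sum of configurations fitted by $f'$ and $f''$. The claim puts $f'$ or $f''$ in $\mathcal U$. This proves (iii). ∎

**PROOF OF THEOREM 4.** Given $\mathcal N$, take $\mathcal U$ as in Lemma 6. Its complement is closed and $\Omega$-stable, and does not contain $[\mathcal G]_\Omega$. Hence $\mathcal G^h$ meets $\mathcal U$, and by (ii) some member of $\mathcal G^h$ fits a configuration in $\mathcal N$. Let $\mathcal N$ shrink to $Z^0$ and apply Lemma 1(b). ∎

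**6. Functions of three or more variables.** The following is our main negative result.

**THEOREM 5.** *Suppose that $n\ge3$, or that $n=2$ and $\Omega$ consists of a single operation. Then the $\Omega$-irreducible functions contain a dense $G_\delta$ subset of $\Gamma_n$.*

The new case is $\Omega=\{+,\square\}$. The one-operation cases are close to the results of [5], [6], [7], and are included for use in §7. We record a corollary before giving the proof.

**COROLLARY 5A.** *Under the hypotheses of Theorem 5, every family $\mathcal G\subset\Gamma_n$ satisfies*
$$\operatorname{int}[\mathcal G]_\Omega=\operatorname{int}\mathcal G^h.$$
*In particular, $[\mathcal G]_\Omega$ is nowhere dense if $\mathcal G^h$ is, and $[\mathcal G]_\Omega=\Gamma_n$ only if $\mathcal G^h=\Gamma_n$.*

**PROOF.** The irreducible members of $\operatorname{int}[\mathcal G]_\Omega$ are dense in that set, and they belong to the closed set $\mathcal G^h$. ∎

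To prove Theorem 5 we need a large supply of rigid configurations. Put $d=n+1$. Call a list of more than $d$ points $(p_j,k_j)\in R^d$ *admissible* if

- the points are the vertices of a simplicial $d$-polytope $Q$;
- $p_1,\dots,p_d$ are the vertices of a simplex containing the other $p_j$ in its interior;
- the other points lie strictly below the hyperplane through the first $d$.

The first $d$ points then span the top facet of $Q$, and all other facets face downward.

Let $L=\max_j\ell_j$ and $E=\operatorname{epi}L$. The indices attaining the maximum at $x$ are those of the face of $Q$ exposed by $(x,-1)$. Hence the nonempty proper faces of $E$ correspond, with inclusions reversed, to the nonempty proper faces of $Q$ other than its top facet.

It follows that $E$ is a simple polyhedron with one facet for each $\ell_j$. It has exactly $d$ unbounded edges, at most one at each vertex. The graph $G$ formed by its vertices and bounded edges is the graph of a polytope dual to $Q$ with one vertex removed. By Theorem 2(i), $G$ is connected.

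**LEMMA 7.** *Let $n\ge2$, and let an admissible list be given. There is a $+$-rigid configuration whose affine functions include the $\ell_j$, and whose points include a point of each edge of $E$. If $n\ge3$, it can be chosen $\square$-rigid as well.*

The configuration for $n\ge3$ is obtained by cutting off all vertices of $E$ so that neighboring cuts just touch. This truncation is used for other purposes by Paffenholz and Ziegler [11]. We shall also use the following fact, which underlies Shephard's indecomposability criterion [14].

(T) *If $q_1,\dots,q_r$ are affinely independent and $q_i'-q_l'$ is a multiple of $q_i-q_l$ for all $i\ne l$, then the multiplier is the same for all pairs.*

To see this, add the relations around each triangle.

**PROOF OF LEMMA 7.** *Step 1: a criterion for $+$-rigidity.* Consider a spanning configuration which includes the $\ell_j$ and whose points lie on the boundary of $E$. Suppose that

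(a) any two facets of $E$ with a common vertex share $n$ affinely independent points of the configuration;

(b) the graph of each additional affine function contains $n+1$ affinely independent points of the configuration.

We claim that the configuration is $+$-rigid. Take an element of $M_+$, with affine functions $\ell'_j$ in place of the $\ell_j$. If the facets $j$ and $l$ have a common vertex, (a) shows that $\ell_j'-\ell_l'$ vanishes on the hyperplane $\{\ell_j=\ell_l\}$. It is therefore a multiple of $\ell_j-\ell_l$.

The $d$ affine functions at a vertex are affinely independent, so by (T) the multiplier depends only on the vertex. Adjacent vertices share $d-1\ge2$ facets, and $G$ is connected. So there is a single multiplier $\mu$, and $\ell_j'-\mu\ell_j$ does not depend on $j$.

After subtracting an element of $N_x+Ru$, we may assume that all $\ell_j'$ vanish. Then all heights vanish, and by (b) so do the additional affine functions. This proves the claim.

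For the first assertion of the lemma, take the $\ell_j$, the vertices of $E$, and a point in the relative interior of each edge. Two facets at a vertex share that vertex and $d-2$ edges through it, so (a) holds. Condition (b) is vacuous.

*Step 2: truncation.* From now on $n\ge3$. Choose a point $y_e$ in the relative interior of each edge $e$ of $E$. At a vertex $v$, the $d$ vectors $y_e-v$, $e\ni v$, form a basis of $R^d$ and generate the tangent cone of $E$. Let $\phi_v$ be the linear functional equal to $1$ on each of them. Since $\omega$ lies in the tangent cone, $\phi_v(\omega)>0$. Hence
$$H_v=\{y\mid\phi_v(y-v)=1\}$$
is the graph of an affine function $\ell_v$.

The part of $E$ on or below $H_v$ is the simplex with vertices $v$ and $y_e$, $e\ni v$. An edge not containing $v$ is a face of $E$ containing no vertex of this simplex, so it misses the simplex. Thus $y_{e'}$ lies strictly above $H_v$ whenever $v\notin e'$.

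The points $y_e$ and the functions $\ell_j,\ell_v$ therefore form a spanning configuration $Z$, and it satisfies (b).

To verify (a), take two facets at $v$. They share $d-2\ge2$ edges at $v$, one of which is a bounded edge $[v,w]$. At $w$ they share another edge $e'$, and $v\notin e'$. The $d-2$ shared points in $H_v$, together with $y_{e'}\notin H_v$, are $n$ affinely independent points. So $Z$ is $+$-rigid, however the $y_e$ are chosen.

*Step 3: the equations for $M_\square$.* An element of $M_\square(Z)$ is determined by points $y'_e$. The difference $y_e'-y_{e'}'$ is parallel to every hyperplane of $Z$ containing both $y_e$ and $y_{e'}$.

If $e$ and $e'$ meet at $v$, these hyperplanes include $H_v$ and $d-2$ facet hyperplanes, whose intersection is the line through $y_e$ and $y_{e'}$. By (T) there are $\lambda_v\in R$ and $z_v\in R^d$ with
$$y_e'=z_v+\lambda_v(y_e-v)\qquad\text{for all } e\ni v.$$
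Orient each bounded edge $e=[v,w]$ and write $y_e=v+t_e(w-v)$. Comparing the two expressions for $y'_e$ gives
$$z_w-z_v=(t_e\lambda_v+(1-t_e)\lambda_w)(w-v). \tag{6.1}$$

Fix a vertex $v_0$. It suffices to choose the $t_e\in(0,1)$ so that (6.1), together with $\lambda_{v_0}=0$ and $z_{v_0}=0$, has only the zero solution. For then $\dim M_\square(Z)\le d+1=n+2$.

*Step 4: choice of the $t_e$.* Partition the vertices of $G$ into $r$ classes, and let $c$ edges of $G$ join different classes. In the graph of the dual polytope, at least $d$ edges leave each class, by Theorem 2(i). Exactly $d$ edges in all lead to the removed vertex. Hence $2c+d\ge dr$, and since $d\ge4$ we get $c\ge2(r-1)$. By Theorem 2(ii), $G$ has edge-disjoint spanning trees $T_1$ and $T_2$.

Put $t_e=\tau$ on $T_2$ and $t_e=1/2$ on all other bounded edges. Equations (6.1) on $T_1$ express the $z_v$ as linear functions of $\lambda=(\lambda_v)_{v\ne v_0}$, with coefficients independent of $\tau$. For an edge $[v,w]$ of $T_2$, taking the inner product of (6.1) with $w-v$ gives
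$$\frac{(z_w-z_v)\cdot(w-v)}{|w-v|^2}-\lambda_w=\tau(\lambda_v-\lambda_w).$$
These equations form a square system $B\lambda=\tau D\lambda$, with $B$ and $D$ independent of $\tau$. The matrix $D$ is invertible because $T_2$ is a spanning tree. Choose $\tau\in(0,1)$ which is not an eigenvalue of $D^{-1}B$. Then $\lambda=0$, and hence all $z_v$ vanish. ∎

**LEMMA 8.** *Under the hypotheses of Theorem 5, let $\mathcal B\subset\Gamma_n$ be nonempty and open. There is an $\Omega$-rigid configuration such that every function fitting it belongs to $\mathcal B$.*

**PROOF.** By duality we may assume that $\Omega$ contains addition. Choose a regular $f\in\mathcal B$. For each $\alpha$, let the slopes $p_j$ consist of the vertices of a simplex containing the ball of radius $\alpha$ in its interior, together with a finite $1/\alpha$-net of that ball.

Since $f^*$ is strictly convex, the points $(p_j,f^*(p_j))$ are vertices of their convex hull, and the inner ones lie strictly below the hyperplane through the outer ones. An arbitrarily small perturbation into general position gives an admissible list. We may arrange that $|k_j-f^*(p_j)|\le1/\alpha$ and that the slopes still form a $2/\alpha$-net of the ball. Let $L_\alpha$ be the corresponding maximum of affine functions, and let $Z_\alpha$ be given by Lemma 7.

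We have $L_\alpha\le f+1/\alpha$. Using slopes which tend to $\nabla f(x)$ gives $L_\alpha(x)\to f(x)$ for each $x$. So $L_\alpha\to f$ uniformly on bounded sets.

Fix $x$, and choose a facet of $\operatorname{epi}L_\alpha$ containing $(x,L_\alpha(x))$. The diameters of the projections of these facets tend to zero. Otherwise $f$ would be affine on a segment issuing from $x$. Each facet contains an edge, so $Z_\alpha$ has a point $(x_\alpha,L_\alpha(x_\alpha))$ with $x_\alpha\to x$.

Now let $f_\alpha$ be any function fitting $Z_\alpha$. Then $f_\alpha\ge L_\alpha$ and $f_\alpha(x_\alpha)\le L_\alpha(x_\alpha)\to f(x)$. Since $x$ was arbitrary, $f_\alpha\to f$. As the $f_\alpha$ were also arbitrary, $Z_\alpha$ has the required property for large $\alpha$. ∎

**PROOF OF THEOREM 5.** Fix a metric on $\Gamma_n$. For $r=1,2,\dots$, let $\mathcal W_r$ be the union of all sets $\mathcal B\cap\mathcal U$ such that

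- $\mathcal B$ is open, with diameter less than $1/r$;
- $\mathcal U$ is open, with $\Omega$-stable complement;
- every member of $\mathcal U$ has a homothet in $\mathcal B$.

The set $\mathcal W_r$ is open. To see that it is dense, take any nonempty open $\mathcal B$ of diameter less than $1/r$, and let $Z^0$ be given by Lemma 8. By Lemma 1(b), $Z^0$ has a neighborhood $\mathcal N$ such that every function fitting a member of $\mathcal N$ lies in $\mathcal B$. Lemma 6 then supplies a suitable $\mathcal U$, and $L_{Z^0}\in\mathcal B\cap\mathcal U$.

By Baire's theorem, $\bigcap_r\mathcal W_r$ is a dense $G_\delta$. Let $f$ belong to it, and suppose $f\in[\mathcal G]_\Omega$. For each $r$, choose $\mathcal B$ and $\mathcal U$ as above with $f\in\mathcal B\cap\mathcal U$. The closed stable family $\Gamma_n\setminus\mathcal U$ omits $f$, so it cannot contain $\mathcal G^h$. Thus $\mathcal G^h$ meets $\mathcal U$, and hence meets $\mathcal B$. So $f$ is within $1/r$ of $\mathcal G^h$ for every $r$, and $f\in\mathcal G^h$. ∎

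**7. Linear transformations and depth of expressions.** Let $\mathcal Q_n$ consist of those $f\in\Gamma_n$ such that $f$ or $f^*$ agrees, on the interior of its effective domain, with a polynomial of degree at most two. The condition is regarded as satisfied when that interior is empty. This family includes all indicators, support functions and convex quadratics. It also includes all functions which are constant along a direction or whose effective domain lies in a hyperplane.

**LEMMA 9.** *The family $\mathcal Q_n$ is closed and nowhere dense. It is invariant under homotheties, conjugacy and invertible linear substitutions.*

**PROOF.** Invariance is clear. Closedness follows from Theorem 1 and uniform convergence on balls contained in the interior of the limit's domain. A regular member of $\mathcal Q_n$ is a quadratic polynomial, and adding $\varepsilon(1+|x|^2)^{1/2}$ to it gives a regular function outside $\mathcal Q_n$. So the complement is dense. ∎

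We can now admit the other operations on functions considered in [8]. These are separable sums, compositions $gA$ with linear transformations, and closures of images $(Ag)(y)=\inf\{g(x)\mid Ax=y\}$.

**THEOREM 6.** *Let $n\ge3$. Start from $\mathcal Q_n$ and all of $\Gamma_1,\dots,\Gamma_{n-1}$. Form the smallest collection closed under limits, homotheties, conjugacy, addition, infimal convolution, separable sums, compositions and closed images, where results are required to be proper and all spaces have dimension at most $n$. The members of this collection in $\Gamma_n$ form the nowhere dense family $[\mathcal Q_n]$.*

**PROOF.** By Lemma 9 and Corollary 5A, $[\mathcal Q_n]$ is nowhere dense. It is clearly contained in the collection. It is invariant under conjugacy and invertible linear substitutions, since these are homeomorphisms which preserve $\mathcal Q_n$ and either preserve or exchange the two operations.

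If $A$ has rank less than $n$, then a proper function on $R^n$ of the form $gA$ or $\operatorname{cl}(Ag)$ belongs to $\mathcal Q_n$. A separable sum with at least two blocks is a sum of such functions $gA$. So none of the listed operations produces a member of $\Gamma_n$ outside $[\mathcal Q_n]$. ∎

The bound on the dimension cannot be raised to $n+1$, since $f$ is the image of $t+\delta_{\operatorname{epi}f}(x,t)$ under $(x,t)\mapsto x$. The following example gives an explicit function which cannot be reached.

**EXAMPLE 1.** Identify $R^3$ with $\{x\in R^4\mid x_1+\dots+x_4=0\}$, and let
$$f(x)=\max_{1\le i\le4}\ \max\{0,\ x_i-1,\ -(x_i+1)/4\}.$$
We claim that $f\notin[\mathcal Q_3]$. In particular, $f$ is not a limit of expressions built by addition and infimal convolution from functions of two linear forms, indicators, support functions and quadratics.

Apply the truncation of Lemma 7 to $L=\max\{0,x_1-1,\dots,x_4-1\}$. The vertices of its epigraph are $(a_i,0)$, where $a_i$ has $i$th coordinate $-3$ and all others $1$. Take the midpoints of the six bounded edges, and the points $(3a_i,2)$ on the four unbounded edges. The new affine functions are $-(x_i+1)/4$, so $f$ fits the resulting configuration $Z$.

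By Step 2 of that proof, $Z$ is $+$-rigid. Adding (6.1) around a triangle of bounded edges shows that the three numbers $(\lambda_v+\lambda_w)/2$ are equal. Hence all $\lambda_v$ are equal, and $Z$ is $\square$-rigid.

Let $g$ be any function fitting $Z$. The point $(-1,-1,1,1)$ is interior to $\operatorname{conv}\{3a_i\}\subset\operatorname{dom}g$, and both $0$ and $x_3-1$ support $g$ there. The origin is interior to $\operatorname{dom}g^*$, and $\partial g^*(0)$ contains all six points $(a_i+a_l)/2$. So each of $g$ and $g^*$ fails to be differentiable at an interior point of its domain, and $g\notin\mathcal Q_3$. Theorem 4 now gives the claim.

We conclude by returning to the plane. Say that the elementary functions have *depth* $0$. A function has depth at most $r+1$ if it is a finite sum, or a finite infimal convolution, of functions of depth at most $r$. The number of terms is not restricted.

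**THEOREM 7.** *For each $r$, the functions of depth at most $r$ form a nowhere dense subset of $\Gamma_2$.*

**PROOF.** Put $\mathcal G_0=\mathcal Q_2$ and
$$\mathcal G_{r+1}=[\mathcal G_r]_{\{+\}}\cup[\mathcal G_r]_{\{\square\}}.$$
Each $\mathcal G_r$ is closed, is invariant under homotheties, and contains the functions of depth at most $r$. By Lemma 9, Corollary 5A and induction, each is nowhere dense. ∎

Thus a generic convex function of two variables is irreducible for addition alone and for infimal convolution alone. It is nevertheless a limit of expressions in the two operations together, and the depths of such expressions must tend to infinity.
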